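\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill\rule{2.25mm}{2.25mm}\par\medskip}
\newcommand{\C}{\mathcal{C}_{\mu}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{A short proof of the axiomatization of $k$-additive capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miranda, Grabisch and Gil characterized the preferences over $\mathbb{R}^n$ that are represented by a Choquet integral with respect to an at most $k$-additive capacity. We give a short proof of their theorem which uses no earlier representation theorem. Once certainty equivalents are available, a rounding estimate identifies the integral, and a cancellation of terms in pairs gives $k$-additivity. The axioms are taken in the form in which the original proof uses them: independence holds for all comonotone acts, and the transfer axiom bears on the certainty equivalent. Examples show that the printed wording needs these adjustments. We also show that it is enough to impose the transfer axiom on one arbitrary representation.

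{\bf Classification code: C43, D31, D63.}
\end{abstract}

\section{Introduction}

The Choquet integral \cite{cho53} extends the expected value to non-additive set functions, called capacities. Its role in decision theory rests on Schmeidler's theorem \cite{sch86}, according to which every normalized monotone functional that is additive on comonotone acts is such an integral. Since a capacity has one value for each subset, applications often turn to the $k$-additive capacities of Grabisch \cite{gra97}, in which no more than $k$ elements interact.

The preferences that correspond to these capacities on a finite set were described by Miranda, Grabisch and Gil \cite{mgg05}, in continuation of work on social welfare by Weymark \cite{wey81}, Ben Porath and Gilboa \cite{pogi94} and Gajdos \cite{gad02}. Their final theorem \cite[Section 8]{mgg05} combines five axioms for the Choquet integral with a transfer axiom, {\bf A9(k)}. Its proof symmetrizes the preference once for each ordering of the individuals, applies Weymark's theorem to each symmetrization, and then applies Schmeidler's theorem. It goes on to compute increments of the integral, and relates them to the M\"obius transform through a minimal counterexample.

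We know of no later proof, but a shorter one can be assembled from the literature. One first builds a comonotone additive certainty equivalent, a classical device (for preference results of this kind see Chateauneuf \cite{cha94}, and Diecidue and Wakker \cite{diwa02}). One then proves homogeneity for rational and for real factors and decomposes a sorted act, as in \cite[Theorem 3.2]{ccgm10}. Finally, one converts the increments in {\bf A9(k)} into discrete derivatives of the capacity, expands these in M\"obius coefficients \cite{gmr00}, and solves for the coefficients.

Our proof keeps only the first of these steps. The others are replaced by two observations.
\begin{itemize}
\item The certainty equivalent and the integral agree on integer-valued acts, so they never differ by more than $1$. Multiplying an act by a positive integer $N$ multiplies the difference by $N$. Hence the difference is zero.
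\item An alternating sum over subsets vanishes when its terms do not depend on some element. One use of this rule shows that {\bf A9(k)} is necessary, and one more that it is sufficient. The increments in the axiom never have to be evaluated.
\end{itemize}
Both tools are elementary and old; what we contribute is the reduction of the theorem to them. The printed statement of the theorem needs four corrections, all in agreement with the proof in \cite{mgg05}. The main ones are that independence is required for every ordering of the individuals, and that {\bf A9(k)} is required of the certainty equivalent rather than of all representations. They are discussed after Theorem \ref{main}.

Section 2 fixes the notation. Section 3 obtains the Choquet integral, and Section 4 completes the proof. Section 5, which the main theorem does not need, treats symmetric capacities under a transfer axiom worded in terms of ranks. Section 6 concludes.

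\section{Basic concepts and notations}

Let $X=\{1,\ldots,n\}$ be a set of individuals. An \emph{act}, or income distribution, is an element of $\F:=\mathbb{R}^X$. Real numbers are identified with constant acts, $1_A$ is the indicator of $A\subseteq X$, and $\min_A f:=\min_{i\in A}f_i$. Acts $f,g$ are \emph{comonotone} if $(f_i-f_j)(g_i-g_j)\geq 0$ for all $i,j$. In particular, a constant is comonotone with every act. A functional $\HH:\F\rightarrow\mathbb{R}$ \emph{represents} a relation $\succeq$ if $f\succeq g\Leftrightarrow\HH(f)\geq\HH(g)$. We write $\sim$ for indifference and $\succ$ for strict preference.

We shall use the following {\bf pairing rule}. If $\Phi$ is a real function on the subsets of $K$, and some $i\in K$ satisfies $\Phi(B\cup\{i\})=\Phi(B)$ for all $B\subseteq K\setminus\{i\}$, then
$$\sum_{B\subseteq K}(-1)^{|B|}\Phi(B)=0,$$
because the terms $B$ and $B\cup\{i\}$ cancel. It applies in particular when $\Phi$ is constant and $K\neq\emptyset$.

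\begin{definition}
A {\bf capacity} is a real function $\mu$ on the subsets of $X$, non-decreasing for inclusion, with $\mu(\emptyset)=0$ and $\mu(X)=1$. Its {\bf M\"obius transform} is
$$m(A):=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\mu(S).$$
The capacity is {\bf at most $k$-additive} if $m(A)=0$ whenever $|A|>k$.
\end{definition}

In $\sum_{B\subseteq A}m(B)$, the coefficient of $\mu(S)$ is $\sum_{T\subseteq A\setminus S}(-1)^{|T|}$. The pairing rule thus gives the usual inversion formula $\mu(A)=\sum_{B\subseteq A}m(B)$.

\begin{definition}
The {\bf Choquet integral} of an act $f$ with respect to $\mu$ is
\begin{equation}\label{cho}
\C(f):=a+\int_a^{\infty}\mu(f\geq\alpha)\,d\alpha,\qquad\mbox{for any } a\leq\min\nolimits_X f.
\end{equation}
\end{definition}

The choice of $a$ is irrelevant, as the integrand equals $1$ below $\min_X f$. By the inversion formula, the integrand is the sum of $m(A)$ over the non-empty $A$ with $\min_A f\geq\alpha$. Integrating, and using $\sum_{A\neq\emptyset}m(A)=1$, we get the well-known expression \cite{chja89}
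\begin{equation}\label{min}
\C(f)=\sum_{A\neq\emptyset}m(A)\min\nolimits_A f.
\end{equation}

\section{Characterization of the Choquet integral}

We consider the following axioms on a binary relation $\succeq$ over $\F$, labelled as in \cite{mgg05}.

\begin{itemize}
\item {\bf A1.} Weak order: $\succeq$ is complete and transitive.
\item {\bf A2.} Continuity: The sets $\{g\mid g\succ f\}$ and $\{g\mid f\succ g\}$ are open for each act $f$.
\item {\bf A4.} Weak independence of income source: If $f,g,h$ are pairwise comonotone, then $f\succeq g\Leftrightarrow f+h\succeq g+h$.
\item {\bf A5.} Monotonicity: If $f\geq g$ pointwise, then $f\succeq g$.
\item {\bf A6.} Non-triviality: $f\succ g$ for some acts $f,g$.
\end{itemize}

A constant indifferent to $f$ is a \emph{certainty equivalent} of $f$. In welfare terms, it is an income which, given to everybody, is as good as $f$. The next two lemmas are standard, and we prove them so that nothing is left to a reference.

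\begin{lemma}\label{nec}
For any capacity $\mu$, the relation represented by $\C$ satisfies {\bf A1}, {\bf A2}, {\bf A4}, {\bf A5}, {\bf A6}, and $\C(f)$ is the only certainty equivalent of $f$.
\end{lemma}

\begin{proof}
By (\ref{cho}), $\C$ is monotone. By (\ref{min}), it is continuous and $\C(\alpha)=\alpha$ for constants. This gives everything except {\bf A4}. Let $f,h$ be comonotone, and let $i$ minimize $f+h$ over $A$. Then $i$ minimizes $f$ over $A$, since $f_j<f_i$ would force $h_j\leq h_i$; likewise it minimizes $h$. So (\ref{min}) gives $\C(f+h)=\C(f)+\C(h)$, and {\bf A4} follows.
\end{proof}

\begin{lemma}\label{ce}
Under {\bf A1}, {\bf A2}, {\bf A4}, {\bf A5}, {\bf A6}, every act $f$ has a unique certainty equivalent $V(f)$. The functional $V$ represents $\succeq$, is monotone, and satisfies $V(f+g)=V(f)+V(g)$ for comonotone $f,g$.
\end{lemma}

\begin{proof}
Suppose that two constants at distance $\delta>0$ are indifferent. By {\bf A4}, $j\delta\sim(j+1)\delta$ for every integer $j$. Each act lies between two multiples of $\delta$, so {\bf A5} makes all acts indifferent to $0$, against {\bf A6}. Together with {\bf A5}, this shows that $\alpha>\beta$ implies $\alpha\succ\beta$.

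The sets $\{\alpha\in\mathbb{R}\mid\alpha\succ f\}$ and $\{\alpha\in\mathbb{R}\mid f\succ\alpha\}$ are disjoint and open, and they contain $\max_X f+1$ and $\min_X f-1$ respectively. As $\mathbb{R}$ is connected, some constant $V(f)$ lies in neither, and so $V(f)\sim f$. Since constants are strictly ordered, $V(f)$ is unique and $V$ represents $\succeq$. It is monotone by {\bf A5}. For comonotone $f,g$, two uses of {\bf A4} give $f+g\sim V(f)+g\sim V(f)+V(g)$.
\end{proof}

We now identify $V$. Approximation by step functions is customary in non-additive integration \cite{sch86,den94}, and the removal of a bounded error by rescaling is familiar from Hyers \cite{hye41}. Used together, they make a proof of homogeneity unnecessary.

\begin{proposition}\label{rep}
Under {\bf A1}, {\bf A2}, {\bf A4}, {\bf A5}, {\bf A6}, the set function $\mu(A):=V(1_A)$ is a capacity and $V=\C$.
\end{proposition}

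\begin{proof}
As $V$ is monotone and fixes the constants, $\mu$ is a capacity. An integer-valued act $g$ with minimum $a$ and maximum $b$ can be written
$$g=a+\sum_{j=a+1}^{b}1_{\{g\geq j\}}.$$
All terms and partial sums are non-decreasing functions of $g$, hence pairwise comonotone. By Lemma \ref{ce} and (\ref{cho}),
$$V(g)=a+\sum_{j=a+1}^{b}\mu(g\geq j)=\C(g).$$

Now take any act $f$ and any integer $N\geq1$, and round $Nf$ down to an integer-valued act $g$, so that $g\leq Nf\leq g+1$. The monotone functionals $V$ and $\C$ agree at $g$ and at $g+1$, so both $V(Nf)$ and $\C(Nf)$ lie in $[V(g),V(g)+1]$. Moreover $V(Nf)=NV(f)$ by Lemma \ref{ce}, and $\C(Nf)=N\C(f)$ by (\ref{min}). Thus $|V(f)-\C(f)|\leq 1/N$ for every $N$.
\end{proof}

\section{Characterization of $k$-additive capacities}

Fix $k\in\{1,\ldots,n\}$. The last axiom of \cite{mgg05} is a condition on a functional $\HH:\F\rightarrow\mathbb{R}$.

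\begin{itemize}
\item {\bf A9(k).} $k$-dimensional asymmetric order-preserving transfer: Let $K\subseteq X$ have $k$ elements, and let each of the acts $f,g$ be constant on $K$. Let $t>0$ be such that, for all $B\subseteq K$, $f+t1_B$ is comonotone with $f$ and $g+t1_B$ is comonotone with $g$. Then
$$\sum_{B\subseteq K}(-1)^{|B|}\HH(f+t1_B)=\sum_{B\subseteq K}(-1)^{|B|}\HH(g+t1_B).$$
\end{itemize}

Each side measures the interaction between gifts made to $k$ individuals with the same income. The axiom asks that this interaction be the same wherever the group stands in society.

\begin{proposition}\label{kadd}
A capacity $\mu$ is at most $k$-additive if and only if $\C$ satisfies {\bf A9(k)}.
\end{proposition}

\begin{proof}
$\Rightarrow)$ The axiom is linear in $\HH$, so by (\ref{min}) it suffices to check it for $\HH=\min_A$ with $1\leq|A|\leq k$. For $B\subseteq K$ put
$$\Phi(B):=\min\nolimits_A(f+t1_B)-\min\nolimits_A(g+t1_B).$$
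If $A=K$, then $\Phi$ is constant, because $f-g$ is constant on $K$. Otherwise some $i\in K$ lies outside $A$, and adding $i$ to $B$ does not change $\Phi(B)$. In both cases the pairing rule gives the required equality.

$\Leftarrow)$ Let $|A|>k$, and choose $K\subset A$ with $|K|=k$. Splitting each subset of $A$ into its parts outside and inside $K$, we have
\begin{equation}\label{split}
(-1)^{|A|}m(A)=\sum_{L\subseteq A\setminus K}(-1)^{|L|}\Big[\sum_{B\subseteq K}(-1)^{|B|}\,\C(1_L+1_B)\Big].
\end{equation}
The act $1_L$ vanishes on $K$, and it is comonotone with $1_L+1_B=1_{L\cup B}$. By {\bf A9(k)} with $t=1$, the bracket does not depend on $L$. As $A\setminus K\neq\emptyset$, the pairing rule gives $m(A)=0$.
\end{proof}

This gives the theorem of Miranda, Grabisch and Gil.

\begin{theorem}\label{main}
For a binary relation $\succeq$ over $\F$ and $1\leq k\leq n$, the following are equivalent:
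\begin{enumerate}
\item $\succeq$ satisfies {\bf A1}, {\bf A2}, {\bf A4}, {\bf A5}, {\bf A6}, and its certainty equivalent satisfies {\bf A9(k)}.
\item $\succeq$ is represented by $\C$ for a unique at most $k$-additive capacity $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{nec} and Proposition \ref{kadd} show that 2 implies 1. Conversely, under 1, the representation $V$ of Lemma \ref{ce} equals $\C$ by Proposition \ref{rep}, and $\mu$ is at most $k$-additive by Proposition \ref{kadd}. By Lemma \ref{nec}, any capacity whose integral represents $\succeq$ assigns to $A$ the certainty equivalent of $1_A$, whence uniqueness.
\end{proof}

The wording in \cite{mgg05} (we refer to the arXiv version) differs from ours at four points. At each of them we have followed what the proofs there use.

\begin{enumerate}
\item The act that we write $f+t1_B$ is printed with value $0$ outside $B$, while the computations use the value $f_i$.

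\item The conclusion is printed as ``$k$-additive''. It has to be ``at most $k$-additive'', since the arithmetic mean satisfies {\bf A9(k)} for every $k$. For $k\geq2$, Proposition \ref{kadd} shows that the order is exactly $k$ if and only if, in addition, $V$ violates {\bf A9(k$-$1)}.

\item Axiom {\bf A4} is printed, in the part on symmetric preferences, only for acts with $f_1\leq\cdots\leq f_n$. It is later applied to every ordering, and this is unavoidable. For $n\geq k\geq2$, let $\HH(f)$ be the median of $f_1$, $f_2$ and $f_2+1$. This functional is continuous and monotone, and it equals $f_2$ on non-decreasing acts. So it is the certainty equivalent of a relation satisfying {\bf A1}, {\bf A2}, {\bf A5}, {\bf A6} and the printed {\bf A4}. It satisfies {\bf A9(k)}, by the pairing rule if $K\neq\{1,2\}$, and by $\HH(f+\alpha)=\HH(f)+\alpha$ if $K=\{1,2\}$. Yet it is not a Choquet integral, as $\HH(2\cdot1_{\{1\}})=\HH(1_{\{1\}})=1$.

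\item Axiom {\bf A9(k)} is printed for ``any'' representation $\HH$, and the proof takes $\HH=\C$, which is the certainty equivalent. The axiom cannot be demanded of all representations. Indeed, $\min_K$ is the integral for a $k$-additive capacity, and $\exp(\min_K f)$ represents the same relation. For the latter, the alternating sum at a constant act $c$ is $(-1)^ke^c(e^t-1)$, which depends on $c$.
\end{enumerate}

The word ``any'' could also mean that a single representation is chosen freely. The next result shows that the theorem remains true under this weaker hypothesis.

\begin{proposition}\label{any}
Theorem \ref{main} still holds if statement 1 only requires {\bf A9(k)} of some representation $\HH$ of $\succeq$, not necessarily continuous.
\end{proposition}

\begin{proof}
Let $\HH$ be such a representation. We have $V=\C$ by Proposition \ref{rep}, and we need only show that $m(A)=0$ for $|A|>k$. The restriction $\varphi$ of $\HH$ to the constants is strictly increasing, and $\HH=\varphi\circ\C$. The argument following (\ref{split}), applied to $\HH$ and the acts $c+t1_L$, gives
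$$\sum_{S\subseteq A}(-1)^{|S|}\varphi\big(c+t\mu(S)\big)=0$$
for all $c\in\mathbb{R}$ and $t>0$. By the pairing rule this also holds for $t=0$. Integrating over $c\in[0,1]$, we obtain $\sum_{S\subseteq A}(-1)^{|S|}\psi(t\mu(S))=0$, where $\psi(x):=\int_x^{x+1}\varphi$. As $\varphi$ is strictly increasing, $\psi$ has the right derivative $d=\varphi(1^+)-\varphi(0^+)>0$ at $0$. Differentiating from the right at $t=0$ gives $d\,(-1)^{|A|}m(A)=0$.
\end{proof}

\section{Characterization of $k$-additive OWA}

A capacity is \emph{symmetric} if $\mu(S)=u(|S|)$ for some function $u$; its integral is then an ordered weighted average (OWA). For this case \cite[Theorem 5]{mgg05} uses two other axioms. We word the second in terms of ranks, and ask only the $k$ individuals involved in the transfer to be consecutive. A \emph{ranking} of an act is a list of the individuals by non-decreasing income.

\begin{itemize}
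\item {\bf A3.} Symmetry: Acts that differ by a permutation of $X$ are indifferent.
\item {\bf A7(k).} $k$-dimensional order-preserving transfer: Let $t>0$ and $1\leq i\leq n-k+1$. Let $\tau_{i+r}=(-1)^r\binom{k-1}{r}t$ for $0\leq r<k$, and $\tau_j=0$ for all other $j$. Suppose that $f$ and $f+\tau$ have a common ranking in which $i,\ldots,i+k-1$ appear consecutively in this order, and likewise for $g$ and $g+\tau$. Then $f\succeq g\Leftrightarrow f+\tau\succeq g+\tau$.
\end{itemize}

The test by permuted acts used below comes from \cite{pogi94,mgg05}, and the link with polynomial weights is studied in \cite{gad02}.

\begin{theorem}\label{sym}
For a binary relation $\succeq$ over $\F$ and $1\leq k\leq n$, the following are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf A1}, {\bf A2}, {\bf A3}, {\bf A4}, {\bf A5}, {\bf A6} and {\bf A7(k)}.
\item $\succeq$ is represented by $\C$ for a unique symmetric and at most $k$-additive capacity $\mu$.
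\end{enumerate}
\end{theorem}

\begin{proof}
By Section 3, under either statement $\succeq$ is represented by $V=\C$ for a unique capacity $\mu$, and the five axioms of that section hold. Axiom {\bf A3} applied to indicators makes $\mu$ symmetric, and the converse follows from (\ref{cho}). So let $\mu(S)=u(|S|)$, and put $\Delta u(s):=u(s+1)-u(s)$.

If $s_j$ individuals come after $j$ in a ranking of $f$, then $\mu(f\geq\alpha)=\sum_{j:f_j\geq\alpha}\Delta u(s_j)$, and (\ref{cho}) gives $\C(f)=\sum_jf_j\Delta u(s_j)$. Hence, in the situation of {\bf A7(k)}, with $s$ individuals after $i+k-1$,
$$\C(f+\tau)-\C(f)=t\sum_{r=0}^{k-1}(-1)^r\binom{k-1}{r}\Delta u(s+k-1-r)=t\,\Delta^ku(s).$$
Thus {\bf A7(k)} holds if $\Delta^ku$ is constant on $\{0,\ldots,n-k\}$. Conversely, take for $f,g$ two rearrangements of $(1,\ldots,n)$ that leave $s$ and $s'$ individuals after the group, and take $t$ small. Then $f\sim g$, so {\bf A7(k)} gives $\Delta^ku(s)=\Delta^ku(s')$.

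Finally, Newton's formula $\Delta^ku(s)=\sum_{j=0}^{s}\binom{s}{j}\Delta^{k+j}u(0)$ shows that $\Delta^ku$ is constant exactly when $\Delta^lu(0)=0$ for $k<l\leq n$. Since $m(A)=\Delta^{|A|}u(0)$ by the definition of $m$, this says that $\mu$ is at most $k$-additive.
\end{proof}

\section{Conclusions}

The characterization of at most $k$-additive capacities needs only the existence of certainty equivalents, one rounding estimate and the pairing rule. The theorems of Weymark and Schmeidler are not required, and neither the symmetric case nor the case $k=2$ has to be treated first.

Miranda, Grabisch and Gil regard the presence of a functional in {\bf A9(k)} as a weakness of their axiom. With the certainty equivalent, every term in the axiom is elicited by a single indifference with an equal distribution. Proposition \ref{any} shows that allowing another representation would not enlarge the class of preferences obtained.

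\begin{thebibliography}{CCGM10}

\bibitem[BG94]{pogi94} E. Ben Porath and I. Gilboa. Linear measures, the Gini index, and the income-equality trade-off. {\em Journal of Economic Theory}, 64:443--467, 1994.

\bibitem[CCGM10]{ccgm10} M. Cardin, M. Couceiro, S. Giove and J.-L. Marichal. Axiomatizations of signed discrete Choquet integrals. arXiv:1007.0711, 2010.

\bibitem[Cha94]{cha94} A. Chateauneuf. Modeling attitudes towards uncertainty and risk through the use of Choquet integral. {\em Annals of Operations Research}, 52:3--20, 1994.

\bibitem[CJ89]{chja89} A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion. {\em Mathematical Social Sciences}, 17:263--283, 1989.

\bibitem[Cho53]{cho53} G. Choquet. Theory of capacities. {\em Annales de l'Institut Fourier}, 5:131--295, 1953.

\bibitem[Den94]{den94} D. Denneberg. {\em Non-Additive Measure and Integral}. Kluwer, 1994.

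\bibitem[DW02]{diwa02} E. Diecidue and P. P. Wakker. Dutch books: avoiding strategic and dynamic complications, and a comonotonic extension. {\em Mathematical Social Sciences}, 43:135--149, 2002.

\bibitem[Gaj02]{gad02} T. Gajdos. Measuring inequalities without linearity in envy: Choquet integrals for symmetric capacities. {\em Journal of Economic Theory}, 106:190--200, 2002.

\bibitem[Gra97]{gra97} M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. {\em Fuzzy Sets and Systems}, 92:167--189, 1997.

\bibitem[GMR00]{gmr00} M. Grabisch, J.-L. Marichal and M. Roubens. Equivalent representations of set functions. {\em Mathematics of Operations Research}, 25:157--178, 2000.

\bibitem[Hye41]{hye41} D. H. Hyers. On the stability of the linear functional equation. {\em Proceedings of the National Academy of Sciences USA}, 27:222--224, 1941.

\bibitem[MGG05]{mgg05} P. Miranda, M. Grabisch and P. Gil. Axiomatic structure of $k$-additive capacities. {\em Mathematical Social Sciences}, 49:153--178, 2005. arXiv:0711.2489.

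\bibitem[Sch86]{sch86} D. Schmeidler. Integral representation without additivity. {\em Proceedings of the American Mathematical Society}, 97:255--261, 1986.

\bibitem[Wey81]{wey81} J. A. Weymark. Generalized Gini inequality indices. {\em Mathematical Social Sciences}, 1:409--430, 1981.

\end{thebibliography}

\end{document}
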